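\documentclass{article}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\textbf{Proof:}}{\hfill$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\epsilon}

\title{\LARGE \bf The Worst-Case Trade-off Between Memory and Conservatism in Constrained Output Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the state of a constrained system is only partly measured, the least conservative controller acts on the set of all states consistent with the data. The description of this set can grow without bound. This paper determines, up to a logarithmic factor, the worst-case memory needed to come within $\eps$ of such a controller. The systems considered have a compact convex set of admissible transitions, a compact constraint set and $p\ge2$ unmeasured states. They include linear plants with magnitude and rate bounded disturbances. Let $\beta=(p-1)/(p+1)$. If some causal controller enforces the constraints under additional errors of size $\eps$, then a controller with $O(\eps^{-\beta}\log(1/\eps))$ bits of memory enforces them up to $\eps$ for all time. For every $p\ge2$, there is a fixed polytopic system in this class for which order $\eps^{-\beta}$ bits, or states of a continuous controller, are necessary. The upper bound rests on a new set-membership estimator. For pre-stabilized linear plants, this estimator also gives a safe reference governor that converges in finite time among commands with a steady-state margin of order $\eps$. The bounds concern storage, not running time.
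\end{abstract}

\section{Introduction}

A reference governor (RG) enforces constraints by filtering the command sent to a stabilized loop \cite{garone}. When states and disturbances are not measured, an RG, like any other constrained controller, must allow for every value that it cannot rule out. Its conservatism therefore depends on how much of the measurement history it retains.

If storage is unlimited, it is known what to retain. The \emph{information set}, which consists of all states consistent with the data, is sufficient for minimax control \cite{witsenhausen,bertsekas}. It underlies the disturbance rejection results of \cite{shamma}, the command governor of \cite{angeli}, and the theories of output feedback invariance in \cite{artstein,houska}. It can be updated exactly \cite{hill}, but its complexity may increase at every step.

Practical designs use a summary of fixed size. In \cite{mayne} this is the state of a Luenberger observer, together with an error bound. Castroviejo-Fernandez et al.\ \cite{source} observe that exact sets are too expensive while simple supersets are conservative. They reduce the conservatism of an RG by estimating a rate bounded disturbance and by replacing ellipsoidal error bounds with time-dependent polyhedral ones. Other summaries include fixed-order filters \cite{blanchini}, reduced constrained zonotopes \cite{scott}, and windows of recent data, for which \cite{cong} proves that the distance to the information set stays bounded. These works leave open how large a summary must be for the conservatism to fall below a prescribed level $\eps$. Classical convex geometry gives one sufficient size. With $p$ unmeasured states, one can enclose the set at every step in a polytope with $O(\eps^{-(p-1)/2})$ facets, and this number is needed to approximate a ball to within $\eps$ \cite{dudley}.

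In this paper, we show that for $p\ge2$ the worst-case exponent is not $(p-1)/2$ but
\begin{equation}\label{eq:beta}
\beta=\frac{p-1}{p+1}.
\end{equation}
For $p=2,4,10$ it equals $1/3$, $3/5$, $9/11$, in place of $1/2$, $3/2$, $9/2$. In particular, the memory grows more slowly than $1/\eps$ in every dimension. The benchmark is an arbitrary causal controller with unlimited memory. For any system with a compact convex transition set and compact constraints, Theorem~\ref{thm:upper} matches every benchmark that tolerates errors of size $\eps$, to within $\eps$, using $O(\eps^{-\beta}\log(1/\eps))$ bits. Theorem~\ref{thm:lower} gives a fixed polytopic system on which no controller can do so with fewer than a constant times $\eps^{-\beta}$ bits. On that system the constraints can be enforced exactly, but not by any continuous controller of finite order. The constants depend on the dimensions and on the size of the system.

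The upper bound comes from an estimator that stores the recent data and a few coarse polytopes attached to past time instants. Postponing set reductions is an established idea \cite{kuhn,chisci}. What is new here is that a logarithmic number of well-chosen instants spreads the error of one reduction over a whole block of data. The lower bound uses two standard tools, bump functions as in entropy estimates \cite{dudley} and the Borsuk--Ulam theorem as in \cite{devore}. The new step is to realize the bumps in a single time-invariant polytopic system. To our knowledge, neither bound was previously known.

The next section defines the systems and the benchmark. The two sections that follow construct the estimator and the finite memory controller. We then apply the estimator to reference governors and prove the lower bound. Concluding remarks close the paper.

\textbf{Notations:} $\|\cdot\|$ is the $2$-norm, $\B$ is its closed unit ball, $\oplus$ is the Minkowski sum, and ${\tt int}$ and ${\tt conv}$ denote the interior and the convex hull. For a set $S$, $[S]_\eps=\{s+s':s\in S,\ \|s'\|_\infty\le\eps\}$. For $G\subseteq\R^p\times\R^p$, $G(S)=\{e^+:(e,e^+)\in G\text{ for some }e\in S\}$. The letter $c$ denotes a positive constant that is independent of $\eps$ and of time, and that may change from line to line.

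\section{System with Unmeasured States and a Benchmark Controller}

The motivating class of systems is
\begin{equation}\label{eq:plant}
\begin{array}{c}
x_{n+1}=Ax_n+Bu_n+B_1w_n,\qquad y_n=Cx_n+\eta_n,\\[2pt]
w_n\in W,\qquad w_{n+1}-w_n\in\tilde W,\qquad \eta_n\in N,
\end{array}
\end{equation}
with the constraint $(x_n,u_n)\in Q$. The sets $W,\tilde W,N,Q$ are compact and convex, $0\in{\tt int}\,W$, $0\in{\tt int}\,\tilde W$ and $0\in N$. The disturbance need not be matched. The model of \cite{source} has $N=\{0\}$.

We work with a more general description. Let $y_n\in\R^{n_y}$ be measured, let $e_n\in\R^p$, $p\ge2$, be unmeasured, and let $u_n\in\R^{n_u}$ be the input. The dynamics and constraints are
\begin{equation}\label{eq:sys}
(y_n,e_n,u_n,y_{n+1},e_{n+1})\in\D,\qquad (y_n,e_n,u_n)\in Z,
\end{equation}
where $\D$ is compact and convex and $Z$ is compact. The value $y_0$ is given, and $e_0$ lies in a nonempty compact convex set $E_0$. A \emph{trajectory} of $\D$ is a finite sequence with such an initial condition that satisfies the first inclusion in (\ref{eq:sys}). We fix $R\ge1$ such that $[\D]_1$, $[Z]_1$ and $E_0$ lie in balls of radius $R$ about the origin.

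A \emph{controller} is any sequence of maps $u_n=\pi_n(y_0,\dots,y_n)$. It \emph{keeps $\D$ in $Z$} if every closed-loop trajectory satisfies the second inclusion in (\ref{eq:sys}) at all times. A controller that keeps $[\D]_\eps$ in $Z$ tolerates additional model, sensor and actuator errors of size $\eps$. Such controllers are our benchmark.

The plant (\ref{eq:plant}) takes the form (\ref{eq:sys}) with $e=(x,w)$, $p=n_x+n_w$ and $E_0\subseteq\R^{n_x}\times W$. The set $E_0$ accounts for the initial measurement, and the sensor equation is imposed for $n\ge1$. The set $Z$ is given by $(x,u)\in Q$, $w\in W$ and a redundant bound on $y$. To make $\D$ compact, we delete the transitions that start outside a box containing $[Z]_1$. For $\eps\le1$ this does not affect whether a controller keeps the system in $[Z]_\eps$, since no deleted transition occurs before the first violation. If $N=\{0\}$ and $C$ has full row rank, a change of coordinates reduces $p$ to $n_x+n_w-n_y$.

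To measure memory, consider controllers of the form
\begin{equation}\label{eq:mem}
u_n=\mu_n(\omega_n,y_n),\qquad \omega_{n+1}=\phi_n(\omega_n,y_n),
\end{equation}
with $\omega_0$ fixed. The controller \emph{has $M$ bits} if $\omega_n$ takes values in a set with at most $2^M$ elements. It is \emph{continuous of order $M$} if $\omega_n\in\R^M$ and all $\mu_n,\phi_n$ are continuous. Some such restriction is needed, as one real number can encode an entire history. The description and evaluation of $\mu_n,\phi_n$ are not counted. Thus a sequence of sets computed offline, as in \cite{source}, is free of charge in the lower bound.

\section{Bounding the Unmeasured State}

Given the data $y_0,u_0,\dots,u_{n-1},y_n$, let $X^\eps_n$ be the set of values of $e_n$ over all trajectories of $[\D]_\eps$ with these data. The information set is $X_n=X^0_n$. We construct sets $\Omega_n$ with a short description such that $X_n\subseteq\Omega_n\subseteq X_n^\eps$ for all $n$.

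\subsection{Polyhedral bounding}

We use two classical facts about nonempty compact convex sets $S\subseteq R\B\subset\R^p$, valid for $0<\varrho\le R$. First, there is a polytope between $S$ and $S\oplus\varrho\B$ with at most $c_p(R/\varrho)^{(p-1)/2}$ facets \cite{dudley}. Second, the family of all such $S$ has a $\varrho$-net in the Hausdorff distance whose cardinality has logarithm at most $c_p(R/\varrho)^{(p-1)/2}$ \cite{bronshtein}.

Take a $\varrho/4$-net, enlarge each member by $(\varrho/4)\B$, and enclose the result in a polytope to within $\varrho/2$. This gives a finite family $\mathcal P_\varrho$ of polytopes in which every such $S$ has a member $P$ with
\begin{equation}\label{eq:dict}
S\subseteq P\subseteq S\oplus\varrho\B.
\end{equation}
Both $\log|\mathcal P_\varrho|$ and the number of facets of each member are at most $c\varrho^{-(p-1)/2}$.

\subsection{Checkpoint bounding}

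One would like to apply (\ref{eq:dict}) only once every $T$ steps, with $\varrho$ of order $\eps T$. This alone gives no useful guarantee, because an error of size $\eps T$ at one instant need not be explainable by errors of size $\eps$ at $T$ instants. The next proposition shows that a few such approximations, imposed together, are explainable in this way.

Let $S_0\subset\R^p$ and $G_1,\dots,G_T\subseteq R\B\times R\B$ be compact and convex. Set $S_0^\eps=S_0$ and
$$S_k=G_k(S_{k-1}),\qquad S_k^\eps=G_k(S^\eps_{k-1})\oplus\eps\B .$$
Let $P_1,\dots,P_T$ satisfy $S_k\subseteq P_k\subseteq S_k\oplus(\eps T/4)\B$. For a set of \emph{checkpoints} $\mathcal K\subseteq\{1,\dots,T\}$, define
\begin{align*}
\Omega(\mathcal K)=\{e_T:\ &\text{there are }e_0,\dots,e_{T-1}\text{ with }(e_{k-1},e_k)\in G_k\text{ for }1\le k\le T\\
&\text{and }e_k\in P_k\text{ for }k\in\mathcal K\}.
\end{align*}
Note that $\Omega(\mathcal K)$ is described without reference to $S_0$.

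\begin{proposition}\label{prop:check}
For $0<\eps\le1$ there is a set $\mathcal K$ with $|\mathcal K|\le1+p\log_2(9R/\eps)$ such that $S_T\subseteq\Omega(\mathcal K)\subseteq S_T^\eps$.
\end{proposition}

\begin{proof}
The first inclusion holds for every $\mathcal K$. For the second, let $F_k=G_T(\cdots G_{k+1}(P_k)\cdots)$, with $F_T=P_T$. Then
$$\Omega(\mathcal K)\subseteq R\B\cap\bigcap_{k\in\mathcal K}F_k.$$
Every point of $F_k$ is the end of a sequence that starts in $S_0$ and satisfies $(e_{i-1},e_i-j_i)\in G_i$, where $j_i=0$ for $i\ne k$ and $\|j_k\|\le\eps T/4$. Take one such sequence for each $k$ in a set of at least $T/2$ indices, and average them. By convexity the average starts in $S_0$ and satisfies the same inclusions, now with $\|j_i\|\le\eps/2$ for all $i$. Hence it ends in $S_T^{\eps/2}$. It follows that \emph{a convex set disjoint from $S_T^{\eps/2}$ meets fewer than $T/2$ of the sets $F_k$.}

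Cover $R\B$ by at most $(9R/\eps)^p$ balls of radius $\eps/4$, and call a ball bad if it is disjoint from $S_T^{\eps/2}$. By double counting, for any nonempty family of bad balls there is an $F_k$ that meets fewer than half of them. Start with all bad balls, add such a $k$ to $\mathcal K$, keep only the balls that meet $F_k$, and repeat. No ball remains after at most $1+p\log_2(9R/\eps)$ steps. Every point of $\Omega(\mathcal K)$ then lies in a ball that is not bad. Therefore
$$\Omega(\mathcal K)\subseteq S_T^{\eps/2}\oplus(\eps/2)\B\subseteq S_T^\eps .$$
\end{proof}

\begin{remark}
If $j$ checkpoints are drawn uniformly and independently, the same proof shows that the second inclusion fails with probability at most $2^{-j}(9R/\eps)^p$. The first inclusion, on which safety depends, never fails.
\end{remark}

We now define the estimator. Fix $0<\eps\le1/2$ and set
$$T=\lceil\eps^{-\beta}\rceil,\qquad \varrho=\eps T/8 .$$
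Since $1-\beta=2/(p+1)$, we have $\varrho^{-(p-1)/2}\le c\eps^{-\beta}$. This choice balances the cost of the data against the cost of a polytope. Let $\bar y_n,\bar u_n$ be the data rounded componentwise to the nearest multiple of $\eps$, except that $\bar y_0=y_0$. Define
$$G_{n+1}=\{(e,e^+):(\bar y_n,e,\bar u_n,\bar y_{n+1},e^+)\in[\D]_{\eps/2}\}.$$
Let $\Omega_0=E_0$, and let $\Omega_n=G_n(\Omega_{n-1})$ if $n$ is not a multiple of $T$. At $n=(j+1)T$, let $\Omega_n$ be the set $\Omega(\mathcal K)$ of Proposition~\ref{prop:check}, applied to $S_0=\Omega_{jT}$ and $G_{jT+1},\dots,G_{(j+1)T}$, with tolerance $\eps/2$ and with $P_k\in\mathcal P_\varrho$.

\begin{proposition}\label{prop:est}
Along every trajectory of $\D$ the following hold.
\begin{enumerate}
\item[(i)] For $jT\le n\le(j+1)T$, every point of $\Omega_n$ is the end of a sequence $e_{jT},\dots,e_n$ that starts in $\Omega_{jT}$ and satisfies $(y_k,e_k,u_k,y_{k+1},e_{k+1})\in[\D]_\eps$. The same is true with $\bar y$ in place of $y$.
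\item[(ii)] $X_n\subseteq\Omega_n\subseteq X_n^\eps$ for all $n\ge0$.
\item[(iii)] The estimator stores at most $c\eps^{-\beta}\log(1/\eps)$ bits, where $c$ depends only on $R$ and the dimensions.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:check}, each point of $\Omega_n$ is reached from $\Omega_{jT}$ by transitions in the sets $G_k$, with each successor moved by at most $\eps/2$. Undoing the rounding of $u$, and if desired of $y$, moves the other coordinates by at most $\eps/2$. This proves (i), and induction over blocks gives $\Omega_n\subseteq X_n^\eps$. Every transition of $\D$ that agrees with the data belongs to the corresponding $G_k$, so induction also gives $X_n\subseteq\Omega_n$. In particular, the sets to which (\ref{eq:dict}) is applied are nonempty.

For $jT\le n<(j+1)T$, the sets $\Omega_{jT},\dots,\Omega_n$ are determined by the rounded data of the current and previous blocks, and by the checkpoints and polytopes of the previous block. The data, a counter modulo $T$ and a flag for the first block take $O(T\log(1/\eps))$ bits. There are $O(\log(1/\eps))$ checkpoints, and each takes $\log_2T+\log_2|\mathcal P_\varrho|=O(\eps^{-\beta})$ bits. At the end of a block, the new description is computed from the stored one, and the older block is discarded.
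\end{proof}

If $\D$ and $E_0$ are polytopes, then $\Omega_n$ is the projection of a polytope with $O(\eps^{-\beta})$ variables and $O(\eps^{-\beta}\log(1/\eps))$ inequalities. Its support function is then evaluated by one linear program of that size.

\section{Controller with Finite Memory}

\begin{theorem}\label{thm:upper}
Consider system (\ref{eq:sys}) and let $0<\eps\le1/2$. If some controller keeps $[\D]_\eps$ in $Z$, then a time-invariant controller with at most $c\eps^{-\beta}\log(1/\eps)$ bits keeps $\D$ in $[Z]_\eps$. The constant $c$ depends only on $R$ and the dimensions.
\end{theorem}

\begin{proof}
Call a pair $(y,S)$ \emph{safe} if some controller keeps $[\D]_\eps$ in $Z$ from all initial conditions in $\{y\}\times S$. Fix one such controller for each safe pair. By assumption, $(\bar y_0,\Omega_0)$ is safe.

Run the estimator of the previous section. For $jT\le n<(j+1)T$, let $\pi$ be the controller fixed for $(\bar y_{jT},\Omega_{jT})$, and apply
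$$u_n=\pi_{n-jT}(\bar y_{jT},\dots,\bar y_n).$$
This input is a function of $y_n$ and the stored data. We show by induction on $j$ that $\pi$ exists along every closed-loop trajectory of $\D$. On records that cannot occur, the controller is defined arbitrarily.

Suppose $(\bar y_{jT},\Omega_{jT})$ is safe. The true state satisfies $e_{jT}\in\Omega_{jT}$ by Proposition~\ref{prop:est}(ii). Within the block, $(\bar y_n,e_n,u_n)$ is a closed-loop trajectory of $[\D]_\eps$ under $\pi$. It therefore lies in $Z$, and so $(y_n,e_n,u_n)\in[Z]_\eps$.

By Proposition~\ref{prop:est}(i), every point of $\Omega_{(j+1)T}$ is the end of a closed-loop trajectory of $[\D]_\eps$ under $\pi$ that starts in $\{\bar y_{jT}\}\times\Omega_{jT}$. All these trajectories have the same measurements $\bar y_{jT},\dots,\bar y_{(j+1)T}$. The continuation of $\pi$ after this record shows that $(\bar y_{(j+1)T},\Omega_{(j+1)T})$ is safe. The memory bound is Proposition~\ref{prop:est}(iii).
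\end{proof}

To enforce $Z$ exactly, one applies the theorem to a tightened set $Z'$ with $[Z']_\eps\subseteq Z$. For plants with noisy sensors, the robustness assumption on the benchmark can be dropped.

\begin{proposition}\label{prop:noisy}
Consider the plant (\ref{eq:plant}) with $p=n_x+n_w$. Suppose that $(A,B_1)$ is stabilizable, $0\in{\tt int}\,N$, and $E_0$ contains a point with $w=0$. If some controller keeps $\D$ in $Z$, then for all small $\eps>0$ a controller with at most $c\eps^{-\beta}\log(1/\eps)$ bits keeps $\D$ in $[Z]_\eps$. Here $c$ depends on the plant.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:upper} and a rescaling of $\eps$, it suffices to keep $[\D]_\eps$ in $[Z]_{c\eps}$. Let $\pi$ keep $\D$ in $Z$. Let $(y^*,x^*,0,u^*)$ be its closed-loop response to zero disturbance and noise from the given point of $E_0$.

A trajectory of $[\D]_\eps$ satisfies $x_{n+1}=Ax_n+Bu_n+B_1w_n+\rho_n$ with $\|\rho_n\|\le c\eps$. Choose $K_1$ with $A+B_1K_1$ Schur, and let
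$$\chi_{n+1}=(A+B_1K_1)\chi_n+\rho_n,\qquad \chi_0=0.$$
Then $\|\chi_n\|\le c\eps$, and $(x-\chi,\,w-K_1\chi,\,u)$ satisfies the state equation exactly. The associated disturbance, its increments and the sensor error are within $c\eps$ of $W$, $\tilde W$ and $N$. They therefore lie in these sets scaled by $1+c_0\eps$, for some constant $c_0$. With $\theta=c_0\eps<1/2$, it follows that
$$(y',x',w',u')=(1-\theta)(y,\,x-\chi,\,w-K_1\chi,\,u)+\theta(y^*,x^*,0,u^*)$$
is a trajectory of (\ref{eq:plant}) starting in $\{y_0\}\times E_0$.

The signal $y'$ can be computed online. Feed it to $\pi$, take the output as $u'$, and solve the last display for $u$. The primed and starred trajectories then lie in $Z$. Hence the actual trajectory lies in $[Z]_{c\eps}$.
\end{proof}

\section{Reference Governor}

Let (\ref{eq:plant}) now describe a pre-stabilized loop, so that $A$ is Schur and the input is the command, $u_n=v_n$. Let $O_\infty$ be the set of $(x,w,v)$, with $w\in W$, from which holding $v$ satisfies the constraints for all admissible future disturbances. For a set $S$, define the closed convex set
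$$V(S)=\{v:(x,w,v)\in O_\infty\text{ for all }(x,w)\in S\text{ with }w\in W\}.$$
Thus $V(X_n)$ consists of the commands that can be held safely given all the data. For a desired reference $r_n$, the governor applies
\begin{equation}\label{eq:rg}
v_n=v_{n-1}+\kappa_n(r_n-v_{n-1}),
\end{equation}
where $\kappa_n$ is the largest number in $[0,1]$ for which $v_n\in V(\Omega_n)$. If there is no such number, $\kappa_n=0$. The governor stores $v_{n-1}$ and the state of the estimator.

Let $H=(I-A)^{-1}B$. Let $F$ be the set of sums $\sum_{k\ge1}A^{k-1}B_1w_{-k}$ over all sequences that obey the magnitude and rate bounds. The commands with steady-state margin $\delta\geq0$ form the convex set
$$\mathcal V_\delta=\{v:(x,v)\in Q\text{ for all }x\in\{Hv\}\oplus F\oplus\delta\B\}.$$
No command outside $\mathcal V_0$ can be held safely forever. Indeed, the disturbance can move between any two points of $W$ in finite time, and can then follow an arbitrarily long final part of any sequence that defines a point of $F$.

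\begin{proposition}\label{prop:rg}
Suppose $A$ is Schur, $0<\eps\le1/2$ and $v_{-1}\in V(E_0)$. Then (\ref{eq:rg}) enforces $(x_n,v_n)\in Q$ for all $n$, and
\begin{equation}\label{eq:sandwich}
V(X_n^\eps)\subseteq V(\Omega_n)\subseteq V(X_n).
\end{equation}
Moreover, there is a constant $\bar c$, depending only on the plant, with the following property. If $v_{-1}$ and all $r_n$ lie in $\mathcal V_{\bar c\eps}$, and $r_n=r$ for all large $n$, then $v_n=r$ for all large $n$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:est}(ii) gives (\ref{eq:sandwich}). If $v_n\in V(X_n)$ is applied, then $v_n\in V(X_{n+1})$ by the definition of $O_\infty$. Whether the governor moves or holds, induction gives $v_n\in V(X_n)$, and the constraints follow.

For the last claim, all $v_n$ lie in $\mathcal V_{\bar c\eps}$ by convexity. They eventually move monotonically along a segment toward $r$, and so converge to some $v_\infty$. Take a trajectory of $[\D]_\eps$ that agrees with the data up to time $n$ and has $w_n\in W$. Extend it by holding a command $v\in\mathcal V_{\bar c\eps}$ under admissible disturbances. The whole disturbance sequence becomes admissible after division by $1+c\eps$, and the state equation holds up to $c\eps$. Since $A$ is Schur, every state from time $n$ on is within
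$$c'\eps+c'\|v-v_\infty\|+o(1)$$
of $\{Hv\}\oplus F$. Here $c'$ depends only on the plant, and $o(1)\to0$ as $n\to\infty$, uniformly over these trajectories.

Take $\bar c=c'+1$. For all large $n$, every $v\in\mathcal V_{\bar c\eps}$ with $\|v-v_\infty\|\le\eps/(2c')$ belongs to $V(X_n^\eps)\subseteq V(\Omega_n)$. If $v_\infty\ne r$, the governor would move past $v_\infty$. Hence $v_\infty=r$, and $r$ is accepted at a finite time.
\end{proof}

\section{Systems That Require Large Memory}

We now show that the exponent $\beta$ cannot be lowered. In the system below, the unmeasured state is an affine function of $d=p-1$ variables, sampled with bounded noise at points that fill a cube. The controller must predict the next value. The allowed error decreases at the rate that is achievable with full memory, and it increases whenever the disturbance departs from the intended pattern.

\subsection{A prediction problem}

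Let $\langle a\rangle$ be the distance from $a\in\R^d$ to $\mathbb Z^d$, and let $\alpha_i=2^{i/(d+1)}-1$ for $i=1,\dots,d$. The numbers $1,\alpha_1,\dots,\alpha_d$ form a basis of a real number field of degree $d+1$. Hence $\alpha$ is badly approximable \cite[Chapter V]{cassels}: for some $c_1>0$,
\begin{equation}\label{eq:sep}
\langle k\alpha\rangle\ge c_1k^{-1/d}\quad\text{for all }k\ge1 .
\end{equation}
There is also $c_2$ such that, for every $a\in\R^d$, any $n$ consecutive integers contain a $k$ with
\begin{equation}\label{eq:cov}
\langle k\alpha-a\rangle\le c_2n^{-1/d}.
\end{equation}
To see this, consider for $t\ge1$ the lattice $\{(k/t,\,t^{1/d}(k\alpha-l)):k\in\mathbb Z,\ l\in\mathbb Z^d\}$. It has determinant one, and by (\ref{eq:sep}) its nonzero vectors have length at least $\min(1,c_1)$. By Minkowski's second theorem, its covering radius is bounded uniformly in $t$. Taking $t$ proportional to $n$ gives (\ref{eq:cov}) for large $n$, and enlarging $c_2$ covers the remaining $n$.

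Let $\xi=(a,q,s,z,f,g)$, where $a,g\in\R^d$ and the other components are scalars. Only $e=(f,g)\in\R^p$ is unmeasured. Let $\Theta$ be the polytope
\begin{gather*}
\|a\|_\infty\le\tfrac12,\qquad 0\le q\le d,\qquad \max(0,4\|a\|_\infty-1)\le s\le1,\qquad |z|\le1,\\
|f|\le3d,\qquad\|g\|_\infty\le1 .
\end{gather*}
For $m\in\{0,1\}^d$, let $\Gamma_m$ be the polytope of pairs $(\xi,\xi^+)\in\Theta^2$ with
\begin{gather*}
a^+=a+\alpha-m,\qquad q^+=q+2a^\top(\alpha-m)+\|\alpha-m\|^2,\\
g^+=g,\qquad f^+=f+(\alpha-m)^\top g,\qquad |z^+-f|\le d+q .
\end{gather*}
Each $\Gamma_m$ is nonempty because $|\alpha_i-m_i|<1$. Write $\Gamma_*=\bigcup_m\Gamma_m$. Let $a_0\in[-\frac12,\frac12)^d$ be congruent to $\alpha$ modulo $\mathbb Z^d$, and let $q_0=\|a_0\|^2$.

\begin{proposition}\label{prop:pred}
There is a constant $K$ with the following property. Let $\xi_0,\dots,\xi_n\in\Theta$ start with these values of $a_0,q_0$, and suppose that $\sum_{k<n}{\rm dist}((\xi_k,\xi_{k+1}),\Gamma_*)\le\Delta$. Then there is $\hat f\in[-1,1]$, depending only on $\Delta$ and the measured components, such that
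\begin{equation}\label{eq:pred}
|\hat f-f_n|\le d+q_n+K\big(\min(1,\Delta)+\underline q_n+s_n\big),
\end{equation}
where $\underline q_n=\min(1,q_0,\dots,q_n)$.
\end{proposition}

\begin{proof}
Since $|f_n|\le3d$, the choice $\hat f=0$ works, for large $K$, whenever the bracket in (\ref{eq:pred}) is at least a given positive constant. We may therefore assume $n\ge1$, $\Delta\le1$ and $\|a_n\|_\infty\le3/8$.

The quantities $q-\|a\|^2$, $g$ and $f-a^\top g$ are Lipschitz on $\Theta$ and are preserved by transitions in $\Gamma_*$. Let $\varphi(a)=f_0+(a-a_0)^\top g_0$. Summing the deviations gives, for $k\le n$,
$$\big|q_k-\|a_k\|^2\big|\le c\Delta,\qquad |f_k-\varphi(a_k)|\le c\Delta,\qquad\langle a_k-(k+1)\alpha\rangle\le c\Delta,$$
and, for $k<n$,
\begin{equation}\label{eq:z}
|z_{k+1}-\varphi(a_k)|\le d+\|a_k\|^2+c\Delta .
\end{equation}
By (\ref{eq:sep}), $\|a_k\|\ge c_1(n+1)^{-1/d}-c\Delta$ for all $k\le n$. Hence $n^{-2/d}\le c(\underline q_n+\Delta)$. By (\ref{eq:cov}), the points $a_0,\dots,a_{n-1}$ come within $\varrho=c_2n^{-1/d}+c\Delta$ of every point modulo $\mathbb Z^d$, and
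\begin{equation}\label{eq:rho}
\varrho^2\le c(\underline q_n+\Delta).
\end{equation}
By the first paragraph, we may also assume $\varrho\le1/32$.

For each unit vector $\ell$, some $a_k$ with $k<n$ is within $\varrho$ of $a_n+2\varrho\ell$. No integer translation is needed here, since $3/8+3\varrho<1/2$. This point satisfies $\|a_k-a_n\|\le3\varrho$ and $\ell^\top(a_k-a_n)>0$. By separation, $a_n=\sum_k\gamma_ka_k$ is a convex combination of earlier points within $3\varrho$ of $a_n$. Set $\hat f=\sum_k\gamma_kz_{k+1}$. Since $\varphi$ is affine, (\ref{eq:z}) gives
$$|\hat f-\varphi(a_n)|\le d+\sum_k\gamma_k\|a_k\|^2+c\Delta\le d+\|a_n\|^2+9\varrho^2+c\Delta .$$
Together with (\ref{eq:rho}), this proves (\ref{eq:pred}).
\end{proof}

\subsection{Lower bound}

We turn this problem into a system of the form (\ref{eq:sys}). Let $\mathbf 1_m\in\R^{2^d}$ be the unit vector indexed by $m$, and define the polytope
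$$\Gamma={\tt conv}\Big[\big(\Theta^2\times\{0\}\times[-1,1]^2\big)\cup\bigcup_m\big(\Gamma_m\times\{\mathbf 1_m\}\times\{0\}\big)\Big].$$
The measured vector is $y=(a,q,s,z,\lambda,\tau,\sigma)$, with $\lambda\in\R^{2^d}$ and scalars $\tau,\sigma$. The input is $u=(u^f,u^\tau,u^\sigma)$. The dynamics are
\begin{equation}\label{eq:ex}
(\xi_{n-1},\xi_n,\lambda_n,\nu_n)\in\Gamma,\qquad(\tau_n,\sigma_n)=(u^\tau_{n-1},u^\sigma_{n-1})+\nu_n .
\end{equation}
They define a polytope $\D$ after $\nu_n$ is eliminated and transitions starting outside a large box are deleted, as before. Initially $a_0,q_0$ are as above, $s_0=\max(0,4\|a_0\|_\infty-1)$, $z_0=\tau_0=0$, $\sigma_0=1$, and $\lambda_0$ is any fixed $\mathbf 1_m$. The set $E_0$ is given by $|f|\le3d$, $\|g\|_\infty\le1$.

Let $\delta=1-\max_m\lambda_m$. A point of $\Gamma$ puts weight $\lambda_m$ on $\Gamma_m\times\{\mathbf 1_m\}\times\{0\}$. Thus its first two components are within $c\delta$ of $\Gamma_*$, and $\|\nu\|_\infty\le\delta$. For a trajectory of $[\D]_\eps$, define $\nu_n$ by the equation in (\ref{eq:ex}), and let $\xi'_n$ be the Euclidean projection of $\xi_n$ onto $\Theta$. It follows that there is $c_3\ge1$, depending only on $d$, such that for $n\ge1$ and $\delta'_n=\delta_n+c_3\eps$,
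\begin{equation}\label{eq:defect}
\|\xi_n'-\xi_n\|\le c_3\eps,\qquad\|\nu_n\|_\infty\le\delta_n',\qquad{\rm dist}((\xi'_{n-1},\xi'_n),\Gamma_*)\le c_3\delta'_n .
\end{equation}

The constraint set $Z$ is defined by
\begin{subequations}\label{eq:Z}
\begin{gather}
0\le u^\tau\le\min(1,\tau+2\delta),\qquad 0\le u^\sigma\le\min(1,q,\sigma+\delta),\label{eq:Za}\\
|u^f-f|\le d+q+c_3K(u^\tau+u^\sigma+s),\label{eq:Zb}
\end{gather}
\end{subequations}
together with $|u^f|\le1$, $\xi\in\Theta$, $\lambda\in[0,1]^{2^d}$ and $\tau,\sigma\in[-1,2]$. It is a polytope because $\delta$ is a minimum of affine functions. The register $\tau$ accumulates the departures from $\Gamma_*$, and $\sigma$ records the smallest past value of $q$.

\begin{theorem}\label{thm:lower}
For every $p\ge2$, the polytopic system (\ref{eq:ex}), (\ref{eq:Z}), which has $p$ unmeasured states and does not depend on $\eps$, has the following properties.
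\begin{enumerate}
\item[(i)] For every $0\le\eps\le1$, some controller keeps $[\D]_\eps$ in $[Z]_{c\eps}$. In particular, some controller keeps $\D$ in $Z$.
\item[(ii)] For all small $\eps>0$, if a controller (\ref{eq:mem}) keeps $\D$ in $[Z]_\eps$ and either has $M$ bits or is continuous of order $M$, then $M\ge\eps^{-\beta}/c$.
\end{enumerate}
Consequently, for small $\eps$, the least number of bits needed to keep $\D$ in $[Z]_\eps$ lies between $\eps^{-\beta}/c$ and $c\eps^{-\beta}\log(1/\eps)$.
\end{theorem}

\begin{proof}
\emph{Part (i).} The set $\Theta$ is the product of a measured and an unmeasured factor, so the controller knows the measured components of $\xi_n'$. Let $\Sigma_n=\sum_{k=1}^n\delta'_k$, and apply
$$u^\tau_n=\min(1,\Sigma_n),\qquad u^\sigma_n=\min(1,q'_0,\dots,q'_n),\qquad u^f_n=\hat f,$$
where $\hat f$ is given by Proposition~\ref{prop:pred} for $\xi'_0,\dots,\xi'_n$ and $\Delta=c_3\Sigma_n$. By (\ref{eq:defect}), for $n\ge1$,
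$$u_n^\tau\le u^\tau_{n-1}+\delta_n'\le\tau_n+2\delta'_n,\qquad u^\sigma_n\le u^\sigma_{n-1}\le\sigma_n+\delta'_n .$$
At $n=0$, (\ref{eq:Za}) holds by the choice of $\tau_0,\sigma_0$. Together with (\ref{eq:pred}), this shows that every inequality defining $Z$ holds up to $c\eps$. Hoffman's error bound \cite{hoffman} states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. Hence the trajectory lies in $[Z]_{c\eps}$.

\emph{Part (ii), the required accuracy.} Let $T=\lfloor\eps^{-\beta}\rfloor$. Since $\beta=d/(d+2)$, we have $\eps T\le T^{-2/d}$. We consider \emph{test trajectories}, in which
$$a_n\in[-\tfrac12,\tfrac12)^d,\quad a_n-(n+1)\alpha\in\mathbb Z^d,\quad q_n=\|a_n\|^2,\quad s_n=\max(0,4\|a_n\|_\infty-1),$$
and each pair $(\xi_{n-1},\xi_n)$ lies in the set $\Gamma_m$ with $m=a_{n-1}+\alpha-a_n$. We take $\lambda_n=\mathbf 1_m$ and $\nu_n=0$, except at $n=T$. There we take $\lambda_T=(1-\eps)\mathbf 1_m$, which allows any $\nu_T$ with $\|\nu_T\|_\infty\le\eps$.

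Suppose the controller keeps $\D$ in $[Z]_\eps$, so that (\ref{eq:Z}) holds up to $c\eps$. On a test trajectory, iterating (\ref{eq:Za}) gives
$$u_n^\tau\le c(n+1)\eps,\qquad u_n^\sigma\le\min_{k\le n}q_k+c(n+1)\eps.$$
By (\ref{eq:cov}), $\min_{k<T}q_k\le c_2^2T^{-2/d}$. Hence (\ref{eq:Zb}) gives a constant $c_4$ such that, with $h=c_4T^{-2/d}$,
\begin{equation}\label{eq:must}
|u_n^f-f_n|<d+q_n+h\qquad\text{whenever }T\le n\le2T\text{ and }\|a_n\|\le\tfrac14 .
\end{equation}
We take $\eps$ small enough that $h\le1$.

\emph{A family of measurement records.} Let $L=\lfloor c_5T\rfloor$, where $0<c_5\le1$ satisfies $c_1c_5^{-1/d}\ge3\sqrt{c_4}$. By (\ref{eq:sep}), the points $a_{T-1},\dots,a_{T+L-1}$ are pairwise at least $3\sqrt h$ apart. Let $n_1,\dots,n_J$ be the times $n$ with $T\le n<T+L$ and $\|a_n\|\le1/4$. By (\ref{eq:cov}), the gaps between such times are bounded, so $J\ge T/c$ for small $\eps$. For $\theta\in[-1,1]^J$, define
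\begin{align*}
\psi_\theta(a)&=\sum_{j=1}^J\theta_j\max\big(0,\,h-\|a-a_{n_j}\|^2\big),\\
\varphi_j(a)&=d+\|a\|^2+h-\|a-a_{n_j}\|^2 .
\end{align*}
The terms of $\psi_\theta$ are supported on disjoint balls of radius $\sqrt h$, so $|\psi_\theta|\le h$. The function $\varphi_j$ is affine with gradient $2a_{n_j}$, and $0\le\varphi_j\le3d$ on the cube $[-\frac12,\frac12]^d$. We claim that on this cube
\begin{equation}\label{eq:fit}
|\theta_j\varphi_j(a)-\psi_\theta(a)|\le d+\|a\|^2\qquad\text{if }|\theta_j|=1 .
\end{equation}
By symmetry, let $\theta_j=1$. The upper bound on $\varphi_j-\psi_\theta$ is equivalent to $\psi_\theta(a)\ge h-\|a-a_{n_j}\|^2$. This holds with equality on the $j$th ball, and it is clear outside all the balls. On any other ball, the right side is at most $-3h$. The lower bound holds because $\varphi_j-\psi_\theta\ge-h\ge-d$. Also,
\begin{equation}\label{eq:zero}
|\varphi_j(a_n)|\le d+\|a_n\|^2\qquad\text{for }T\le n<n_j,
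\end{equation}
since these points lie outside the $j$th ball.

By (\ref{eq:fit}) and (\ref{eq:zero}), whenever $|\theta_j|=1$ there is a test trajectory up to time $n_j$ with
$$f_n=\theta_j\varphi_j(a_n),\qquad g_n=2\theta_ja_{n_j},\qquad
z_{n+1}=\begin{cases}\psi_\theta(a_n),&n<T,\\0,&T\le n<n_j.\end{cases}$$
Before time $T$, the measurements and inputs depend on $\theta$ but not on $j$. Moreover $z_T=\psi_\theta(a_{T-1})=0$. Thus $\theta$ affects $(\omega_T,y_T)$ only through $(\omega_T,\tau_T,\sigma_T)$.

Suppose that two vectors $\theta,\theta'$, with $\theta_j=1$ and $\theta_j'=-1$ for some $j$, give the same $(\omega_T,\tau_T,\sigma_T)$. The two trajectories then have the same measurements, memory and inputs from time $T$ to time $n_j$. Their values of $f_{n_j}$ are $\pm(d+q_{n_j}+h)$, so one of them violates (\ref{eq:must}). Hence no such pair exists.

\emph{Counting.} If the controller is continuous of order $M$, take $\nu_T=0$. Then $\theta\mapsto(\omega_T,\tau_T,\sigma_T)$ is a continuous map from the boundary of $[-1,1]^J$ to $\R^{M+2}$. If $M+2\le J-1$, the Borsuk--Ulam theorem gives $\theta$ and $-\theta$ with the same image, which is a forbidden pair. Thus $M\ge J-2$.

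If the controller has $M$ bits, restrict $\theta$ to $\{-1,1\}^J$. For each $\theta$, choose $\nu_T$ so that $\tau_T$ and $\sigma_T$ are multiples of $\eps$. This prevents the controller from using the registers as further storage. Both values lie in $[-2\eps,1+2\eps]$, and the $2^J$ vectors must have distinct images. Thus $M\ge J-2\log_2(5+1/\eps)$.

In both cases $M\ge\eps^{-\beta}/c$ for small $\eps$. The final statement follows from (i), (ii) and Theorem~\ref{thm:upper} applied to $[Z]_{c\eps}$.
\end{proof}

\begin{remark}
The size of the estimator in Proposition~\ref{prop:est} is also optimal up to the logarithm. On the test records with $u\equiv0$ and $\nu_T=0$, Proposition~\ref{prop:pred} and (\ref{eq:defect}) confine the $f$-component of $X^\eps_{n_j}$ to an interval shorter than $2(d+q_{n_j}+h)$, provided $c_4$ is large. An estimator with $X_n\subseteq\Omega_n\subseteq X_n^\eps$ must therefore distinguish all $2^J$ records at time $T$.
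\end{remark}

\subsection{Magnitude and rate bounded disturbances}

The same behavior occurs within the class (\ref{eq:plant}), even with exact sensors as in \cite{source}. The construction adds unmeasured states, so it does not match the exponent for each $p$. It does show that no exponent below one is valid for all such plants.

\begin{proposition}\label{prop:plant}
For every $d\ge1$ there is a plant (\ref{eq:plant}), with $N=\{0\}$ and polytopes $W,\tilde W,Q,E_0$, for which statements (i) and (ii) of Theorem~\ref{thm:lower} hold with $\beta$ replaced by $d/(d+2)$.
\end{proposition}

\begin{proof}
The disturbance carries two copies of $\xi$, and the rate bound holds them fixed in turn. Let $w=(\xi,\lambda,\nu,\xi^1,\xi^2,t)$ and $W={\tt conv}(W_+\cup W_-)$, where
\begin{align*}
W_+&=\{(\xi^+,\lambda,\nu,\xi,\xi^+,1):(\xi,\xi^+,\lambda,\nu)\in\Gamma\},\\
W_-&=\{(\xi^+,\lambda,\nu,\xi^+,\xi,-1):(\xi,\xi^+,\lambda,\nu)\in\Gamma\}.
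\end{align*}
With $D$ the diameter of $W$, define $\tilde W$ by
$$\|\tilde w\|_\infty\le D,\qquad\|\tilde\xi^1\|_\infty\le D(2-\tilde t),\qquad\|\tilde\xi^2\|_\infty\le D(2+\tilde t).$$
The plant state is $x=(\xi,\lambda,t,t^-,\tau,\sigma)$. The state $x_{n+1}$ copies $\xi,\lambda,t$ from $w_n$, sets $t^-_{n+1}=t_n$, and updates $(\tau,\sigma)$ as in (\ref{eq:ex}) with $\nu$ taken from $w_n$. All components of $x$ except $f,g$ are measured. The initial conditions are as before, with $t_0=-1$, $t_0^-=1$, and with $w_0\in W_+$ having $\xi^1=\xi_0$. The constraints are also as before, with $t,t^-\in[-1,1]$ and with
$$\delta=1-\max_m\lambda_m+2-|t-t^-|,$$
which is again a minimum of affine functions.

Let $n\ge1$ and $\zeta=2-|t_{n+1}-t_n|$. The disturbances $w_{n-1}$ and $w_n$ are within $c\zeta$ of opposite sets among $W_+,W_-$. The copy that holds the new value of $\xi$ in the first of these sets holds the old value in the second. By the rate bound, this copy changes by at most $c\zeta$. Hence $(\xi_n,\xi_{n+1},\lambda_{n+1},\nu_{n+1})$ is within $c\zeta$ of $\Gamma$. For $n=0$ it lies in $\Gamma$ by the initial condition. Also, $\|\nu\|_\infty\le1-\max_m\lambda_m$ throughout $W$.

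Therefore (\ref{eq:defect}) holds on trajectories of $[\D]_\eps$ with a larger $c_3$, the measured components being read from $y_n$. With this $c_3$ in (\ref{eq:Zb}), the proof of (i) applies. Every test trajectory is realized by letting $w_n$ alternate between $W_+$ and $W_-$, which makes $\zeta=0$. So the proof of (ii) applies too.

Finally, $0\in{\tt int}\,\tilde W$. The polytope $\Gamma$ has nonempty interior, so $W_+$ and $W_-$ span the affine spaces $\{\xi=\xi^2,\,t=1\}$ and $\{\xi=\xi^1,\,t=-1\}$. Hence $W$ has an interior point $\bar w$. The matrix $A$ is nilpotent, and translating $w$ by $\bar w$ and $x$ by $(I-A)^{-1}B_1\bar w$ gives $0\in{\tt int}\,W$.
\end{proof}

\section{Conclusion}

For systems with a compact convex transition set, compact constraints and $p\ge2$ unmeasured states, the worst-case memory needed to come within $\eps$ of an $\eps$-robust output feedback controller is $\eps^{-(p-1)/(p+1)}$ bits, up to one logarithmic factor. This bound is achieved by storing recent data together with a few coarse polytopes at selected past instants. For pre-stabilized linear plants, the same estimator gives a reference governor that accepts every command that a full-memory governor could certify under errors of size $\eps$. The lower bound shows that no fixed-order continuous observer-based design removes conservatism on all systems in the class. The logarithmic gap remains open, as does the exact exponent for plants of the form (\ref{eq:plant}) in each fixed dimension. The cost of computing the controller of Theorem~\ref{thm:upper} has not been addressed.

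\end{document}
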